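# Random covers can be more powerful than maximal projections in uniformity testing on the hypersphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniformity tests of Borodavka and Ebner maximize a centred empirical moment of order $\beta$ over all directions of $\mathcal S^{d-1}$. In practice, the maximum is taken over $m$ random directions. We ask how much power this approximation costs, and find that it often gains power. For $\beta=2$, every $d\ge3$, every level and every contiguous alternative with a nonzero second harmonic, all sufficiently large random covers are strictly more powerful than the exact maximum. For $\beta\ge3$ we determine the sign of the difference against Legendre alternatives at small levels. The gain does not vanish as $d\to\infty$. For odd $\beta\ge3$, the test attains the optimal power against von Mises–Fisher alternatives if and only if $\sqrt d\ll\log m\ll d$. For $\beta=2$, a cover of $e^{cd}$ points with $0<c<1/4$ detects Watson alternatives to which the exact test is blind, and the constant $1/4$ is sharp.

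## 1 Introduction

Let $U,U_1,\dots,U_n$ be iid. random vectors on the unit sphere $\mathcal S^{d-1}\subset\mathbb R^d$, $d\ge3$, and let $\mu$ be the uniform distribution. A basic problem of directional statistics is to test
$$H_0:\ \mathbb P^U=\mu .$$
Rayleigh's test uses the first sample moments, Bingham's test uses the second, and the test in [12] uses random projections. Borodavka and Ebner [7] treat moments of any order $\beta\in\mathbb N$ through the process
$$Z_{n,\beta}(b)=\frac1{\sqrt n}\sum_{j=1}^n\Big((b^\top U_j)^\beta-\int(b^\top u)^\beta\,\mu(du)\Big),\qquad b\in\mathcal S^{d-1},$$
and reject $H_0$ for large values of $T_{n,\beta}=\max_bZ_{n,\beta}^2(b)$. To compute this statistic they draw a *random cover* $B_1,\dots,B_m$, iid. with law $\mu$ and independent of the data, and use
$$T^{(m)}_{n,\beta}=\max_{i\le m}Z_{n,\beta}^2(B_i).$$
We write $T^{(\infty)}_{n,\beta}=T_{n,\beta}$. When calibrated by its own null distribution, $T^{(m)}_{n,\beta}$ is a valid test for every $m$. **Is the exact test better than its approximation?**

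The literature on random directions usually regards a finite $m$ as a source of error, see [18] for depth functions and [3] for projection skewness. We show that the answer is often no.

The reason is geometric. A random cover comes closer to the top of a broad peak than to the top of a narrow one. It therefore measures the width of a peak as well as its height, and the width carries information about the alternative. In high dimensions, the probability that one random direction exceeds the critical value can even be asymptotically proportional to a likelihood ratio.

Several earlier results are related. Averaged likelihood ratios can outperform scan statistics [8]. Likelihood ratio tests detect weak spikes that the largest eigenvalue misses [19]. Cutting, Paindaveine and Verdebout [13] found the high-dimensional power and optimality of the Rayleigh test, which is the case $\beta=1$, $m=\infty$. Larger $\beta$ are listed as open in [7]. Under the null hypothesis, Zhang [23] found a transition at $\log m\asymp\sqrt d$ for the linear Gaussian process. The scales $\sqrt d$ and $d$ also occur for randomly sampled spin glass energies [4], see also [11]. To our knowledge, the power of a test on a random cover has not been compared theoretically with that of the exact test.

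Section 2 defines the local power. Section 3 treats fixed dimension, Section 4 treats growing dimension, and Section 5 lists open questions. Appendices A, B and C contain known facts, technical lemmas and the proofs of the main results.

## 2 Contiguous alternatives

Let $P_k$ be the $d$-dimensional Legendre polynomial of order $k$. Let $\mathcal H_k$ be the space of spherical harmonics of order $k$, and $\nu_d(k)$ its dimension. Put
$$I=\{1\le k\le\beta:\ \beta-k\text{ even}\},\qquad \ell=\min I\in\{1,2\}.$$
In the expansion $x^\beta=\sum_kc_kP_k(x)$ we have $c_k>0$ for $k\in I$. Define
$$\sigma^2=\sum_{k\in I}\frac{c_k^2}{\nu_d(k)},\qquad w_k=\frac{c_k^2}{\sigma^2\nu_d(k)},\qquad \xi=\sum_{k\in I}w_kP_k .$$
The weights $w_k$ are the local Bahadur efficiencies of [7, Section 5].

By [7, Theorem 2.1], under $H_0$ the process $Z_{n,\beta}/\sigma$ converges weakly to
$$H=\sum_{k\in I}\sqrt{w_k}\,H_k,$$
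where the $H_k$ are independent centred Gaussian processes with covariance $P_k(b^\top b')$. We give $\mathcal E=\bigoplus_{k\in I}\mathcal H_k$ the scalar product for which $H$ is standard normal. Then $f(b)=\langle f,\xi_b\rangle$ for $f\in\mathcal E$, where $\xi_b=\xi(b^\top\cdot)$ and $|\xi_b|_{\mathcal E}=1$.

Now let the data have $\mu$-density $1+h/\sqrt n$, where $h$ is bounded and has harmonic components $h_k$. By [7, Theorem 3.1] and the Funk–Hecke formula, the limit becomes $H+S$ with
$$S=\frac1\sigma\sum_{k\in I}\frac{c_k}{\nu_d(k)}\,h_k .$$
Local von Mises–Fisher and Watson alternatives with axis $\theta$ correspond to multiples of $P_1(\theta^\top\cdot)$ and $P_2(\theta^\top\cdot)$, respectively.

Write $M_m(f)=\max_{i\le m}|f(B_i)|$ and $M_\infty(f)=\|f\|_\infty$. For $\alpha\in(0,1)$ and $m\le\infty$, define the critical value $t_m$ and the *local power* $\Pi_m$ by
$$\mathbb P(M_m(H)>t_m)=\alpha,\qquad \Pi_m(S)=\mathbb P(M_m(H+S)>t_m).$$
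Probabilities include the randomness of the cover. This corresponds to Monte Carlo calibration with a fresh cover in each replication. For fixed $d$, the power of the level $\alpha$ test based on $T^{(m)}_{n,\beta}$ tends to $\Pi_m(S)$. The following bound will let $d$ grow with $n$.

**Proposition 2.1.** *Let $D=\dim\mathcal E$. There is an absolute constant $C$ such that, for all $m\le\infty$ and $t>0$,*
$$\big|\mathbb P(T^{(m)}_{n,\beta}>\sigma^2t^2)-\mathbb P(M_m(H+S)>t)\big|\le C\,\frac{D^{7/4}+D^{1/2}\|h\|_\infty}{\sqrt n}.$$

## 3 Fixed dimension

For almost every $f\in\mathcal E$, the function $|f|$ has exactly two maximizers $\pm b^*$. We measure the sharpness of the peak by
$$\kappa(f)=\frac{|\det\nabla^2f(b^*)|^{1/(d-1)}}{\|f\|_\infty},$$
where $\nabla^2$ is the spherical Hessian. Let $p_S$ be the density of $\|H+S\|_\infty$, and put
$$\kappa_S(t)=\mathbb E\big[\kappa(H+S)\,\big|\,\|H+S\|_\infty=t\big].$$
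Both functions have continuous versions on $(0,\infty)$, and $p_S>0$. Let $v_k$ be the volume of the unit ball of $\mathbb R^k$.

**Theorem 3.1.** *Let $\beta\in\mathbb N$, $S\in\mathcal E$ and $t=t_\infty$. Put*
$$\delta_m=\frac12\,\Gamma\Big(\frac{d+1}{d-1}\Big)\Big(\frac{d\,v_d}{2v_{d-1}\,m}\Big)^{2/(d-1)}.$$
*As $m\to\infty$, we have $t_m=t\,(1-\kappa_0(t)\delta_m)+o(\delta_m)$ and*
$$\Pi_m(S)-\Pi_\infty(S)=t\,p_S(t)\,\big(\kappa_0(t)-\kappa_S(t)\big)\,\delta_m+o(\delta_m).$$

So the cover wins if, at the critical height, peaks are broader under the alternative than under $H_0$. For $\beta=2$ this always happens.

**Theorem 3.2.** *Let $\beta=2$. For every $d\ge3$, every $S\in\mathcal E\setminus\{0\}$ and every $t>0$, we have $\kappa_S(t)<\kappa_0(t)$. Hence, for every $\alpha\in(0,1)$, there is $m_0=m_0(d,\alpha,S)$ such that*
$$\Pi_m(S)>\Pi_\infty(S)\qquad\text{for all finite }m\ge m_0 .$$

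For higher powers the answer depends on the alternative.

**Theorem 3.3.** *Let $\beta\ge3$, $k\in I$ and $\pi_0\in(0,1)$. For $\alpha<\pi_0$, let $S=s_\alpha P_k(\theta^\top\cdot)$, with $s_\alpha>0$ chosen so that $\Pi_\infty(S)=\pi_0$. Then*
$$\lim_{\alpha\to0}\big(\kappa_0(t_\infty)-\kappa_S(t_\infty)\big)=\frac1{d-1}\Big(\sum_{j\in I}w_j\,j(j+d-2)-k(k+d-2)\Big).$$
*In particular, for small $\alpha$, all sufficiently large covers are strictly more powerful than the exact test if $k=\ell$, and strictly less powerful if $k=\beta$.*

The case $k=\ell$ is the von Mises–Fisher alternative for odd $\beta$ and the Watson alternative for even $\beta$.

**Remark 3.4.**

- Let $d=3$, $\beta=2$ and $f(b)=b^\top Wb$ with $\operatorname{tr}W=0$. Then $\kappa(f)^2=12-2\operatorname{tr}(W^2)/\|f\|_\infty^2$. On the ordinary sphere, the cover thus adds a small amount of Bingham's statistic to the test.
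- The exact test has a closed convex acceptance region in $\mathcal E$, so it is admissible [6]. Hence $m_0$ in Theorem 3.2 must depend on $S$.
- For $\beta=1$ we have $\kappa\equiv1$. Take $d=10$ and $\alpha=0.05$, where the exact critical value of $T_{n,1}$ tends to $1.83$. The expansion of $t_m$ gives $1.59$ for $m=20000$ and $1.51$ for $m=5000$. The values simulated in [7, Section 6] are $1.605$ (with $n=500$) and $1.485$.

## 4 High dimensions

Now let $d\to\infty$ with $\beta$ and $\alpha$ fixed, and let $m=m_d\le\infty$. Each $w_k$ has a positive limit. We consider the alternatives
$$h=\tau\sqrt{\gamma\,\nu_d(\ell)}\,P_\ell(\theta^\top\cdot),\qquad S_\tau=\tau\sqrt{\gamma w_\ell}\,P_\ell(\theta^\top\cdot),$$
where $\gamma$ and the range of $\tau$ are given in the table. There, $N_2,N_3,\dots$ are iid. standard normal.

| | $\gamma$ | range of $\tau$ | $K(x)$ | $X(\tau)$ |
|---|---|---|---|---|
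| $\beta$ odd | $\sqrt d$ | $\mathbb R$ | $x^2/2$ | $\tau^2N_2/\sqrt2$ |
| $\beta$ even | $d/2$ | $(-1,1)$ | $\sum_{j\ge2}x^j/(2j)$ | $\sum_{j\ge2}\tau^jN_j/\sqrt{2j}$ |

The process $X$ has covariance $K(\tau\tau')$. Put $\Lambda(\tau)=\exp(X(\tau)-K(\tau^2)/2)$. Let $\bar\Phi$ be the standard normal tail, and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

For odd $\beta$, these are the local von Mises–Fisher alternatives with concentration $\tau d^{3/4}/\sqrt n$. The Rayleigh test is optimal against them among rotation invariant tests, with limiting power [13]
$$\Pi^*(\tau)=\bar\Phi\big(z_\alpha-\tau^2/\sqrt2\big).$$

We first find the size at which a cover begins to have power.

**Theorem 4.1.** *Let $m\to\infty$ and $2w_\ell\log m/\gamma\to a^2$ with $0\le a<\infty$. If $\beta$ is even, assume also that $\lim\log m/d<1/4$. Define*
$$F_{a,\tau}(y)=1-\mathbb E\exp\Big(-y\big(e^{K(a\tau)}\Lambda(a)+e^{K(-a\tau)}\Lambda(-a)\big)\Big),\qquad y>0,$$
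*and let $F_{a,0}(y_\alpha)=\alpha$. Then $\Pi_m(S_\tau)\to F_{a,\tau}(y_\alpha)$. For $\tau\ne0$, this limit equals $\alpha$ if $a=0$ and exceeds $\alpha$ if $a>0$. For bounded $m$, the power tends to $\alpha$.*

In particular, polynomially many directions give trivial power. The next two theorems show that too many directions are also harmful.

**Theorem 4.2.** *Let $\beta\ge3$ be odd and $\tau>0$. Then $\Pi_m(S_\tau)\to\Pi^*(\tau)$ if and only if*
$$\frac{\log m}{\sqrt d}\to\infty\qquad\text{and}\qquad\frac{\log m}{d}\to0 .$$
*If $\liminf\log m/d>0$, and in particular for the exact test, then $\limsup\Pi_m(S_\tau)<\Pi^*(\tau)$.*

**Theorem 4.3.** *Let $\beta=2$ and $0<\tau<1$. If $\log m/d\to c\in(0,1/4)$, then $\lim\Pi_m(S_\tau)>\alpha$. If $\log m/d\to0$, or if $\liminf\log m/d>1/4$, then $\Pi_m(S_\tau)\to\alpha$. The last case includes the exact test.*

**Remark 4.4.** These theorems hold for the actual powers of $T^{(m)}_{n,\beta}$ whenever $n/d^{7\beta/2}\to\infty$. Indeed, $D\asymp d^\beta$ and $\|h\|_\infty=O(D^{3/4})$, so the error in Proposition 2.1 vanishes. Replacing $t_m$ by the finite-sample critical value changes the rejection region by a set of null probability $o(1)$. This does not affect the limiting power, because the likelihood ratios are bounded in $L^2$ by Lemma B.3.

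## 5 Conclusion and outlook

The size of a random cover is a statistical tuning parameter, and the exact maximum is often not its best value. In fixed dimension the gain has order $m^{-2/(d-1)}$, which is negligible on $\mathcal S^2$ for the usual $m$. In high dimensions it separates optimal from suboptimal tests for odd $\beta\ge3$, and useful from blind tests for $\beta=2$.

We have not determined the best $m$ in fixed dimension, nor the value of the limiting power of the exact test for odd $\beta\ge3$. The boundary $\log m\sim d/4$ for $\beta=2$ remains open, as does the range $\log m\ge d/4$ for even $\beta\ge4$. The sample size condition in Remark 4.4 is probably far from necessary.

## A Facts on spheres and Gaussian processes

Below, $N$ is standard normal, $B\sim\mu$ and $q=\theta^\top B$. Constants $C$ may depend on $\beta$, but not on $d$ or $m$.

**(A1) Legendre polynomials** [16]. We have $P_k(1)=1$, $P_k'(1)=k(k+d-2)/(d-1)$ and $\mathbb EP_k(q)^2=1/\nu_d(k)\asymp d^{-k}$. Rodrigues' formula and integration by parts give $c_k>0$ for $k\in I$. Laplace's formula states that
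$$P_k(x)=\mathbb E\big(x+i\eta\sqrt{1-x^2}\big)^k,$$
where $\eta$ is a coordinate of a uniform point of $\mathcal S^{d-2}$. Hence $|P_k|<1$ on $(-1,1)$, and $P_k(x)\to x^k$ as $d\to\infty$. It also gives $|P_k(x)|\le C(|x|^3+d^{-3/2})$ for $k\ge3$.

**(A2) Scalar products.** The even moments of $\sqrt d\,q$ are at most those of $N$. Thus $\mathbb Ee^{u\sqrt dq}\le e^{u^2/2}$, and $\mathbb Ee^{udq^2}\le(1-2u)^{-1/2}$ for $0\le u<1/2$. For finitely many independent uniform points, the pairwise scalar products multiplied by $\sqrt d$ converge to independent standard normals.

**(A3) The kernel.** The moment $\mathbb E(b^\top B)^\beta(b'^\top B)^\beta$ is proportional to its Gaussian counterpart. By Wick's formula, it is a polynomial in $b^\top b'$ with nonnegative coefficients and the parity of $\beta$. So $|\xi(x)|\le|x|$ for odd $\beta$. For even $\beta$, $\xi$ is convex in $x^2$, and $\xi(0)\le\mathbb E\xi(q)=0$, so $\xi(x)\le x^2$. As $d\to\infty$, $\xi(x)$ tends to the correlation of the $\beta$th powers of two standard normals with correlation $x$. Hence each $w_k$ has a positive limit.

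**(A4) Regularity.** On great circles, $f\in\mathcal E$ is a trigonometric polynomial of degree at most $\beta$. By Bernstein's inequality, its first two derivatives are bounded by $\beta\|f\|_\infty$ and $\beta^2\|f\|_\infty$. Thus $\|f\|_\infty$ is at most twice the maximum of $|f|$ on a net of $C^d$ points. It follows that $\mathbb E\|H\|_\infty^2\le Cd$ and $\mathbb P(\|H\|_\infty>C\sqrt d)\to0$. The same holds for each $H_k$.

**(A5) Isoperimetry** [2]. If $f$ is $\lambda$-Lipschitz on $\mathcal S^{d-1}$, then $f(B)$ has the law of $Q(N)$, where $Q$ is nondecreasing and $\lambda/\sqrt{d-2}$-Lipschitz. The maximum of $m\ge2$ iid. standard normals has variance at most $C/\log m$ [9]. Applying both facts to $|H|$ and using (A4), we get
$$\mathbb E\operatorname{Var}(M_m(H)\mid H)\le C/\log m .\tag{A.1}$$

**(A6) The GOE.** Let $W$ be a $d\times d$ GOE matrix with off-diagonal variance $1/d$ and eigenvalues $\lambda_1>\dots>\lambda_d$. The pair $d^{2/3}(\lambda_1-2,\lambda_2-2)$ converges weakly to a pair of almost surely distinct variables, the first with a continuous law [20]. Let $x_i$ be the upper $i/d$ quantile of the semicircle law. For each $\epsilon>0$, with probability tending to one [15],
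$$|\lambda_i-x_i|\le d^{-2/3+\epsilon}\min(i,d+1-i)^{-1/3}\qquad\text{for all }i.$$

## B Technical lemmas

Let $V$ be convex on a bounded open interval $J$, let $p\ge2$, and let $s/p\in J$. Write $\mathsf P_p(V,s)$ for the law with density proportional to
$$\prod_{i<j}(x_i-x_j)\prod_ie^{-V(x_i)}\qquad\text{on }\Big\{x\in J^p:\ x_1>\dots>x_p,\ \sum_ix_i=s\Big\}.$$
For decreasing vectors with equal sums, write $x\prec y$ if $\sum_{i\le k}x_i\le\sum_{i\le k}y_i$ for all $k$. Schur-convex functions are those that are nondecreasing in this order.

Without the Vandermonde factor, the next two lemmas go back to Efron [14] and to Cohen and Sackrowitz [10]. We adapt the induction of the latter.

**Lemma B.1.** *If $s<s'$, there is a coupling of $Y\sim\mathsf P_p(V,s)$ and $Y'\sim\mathsf P_p(V,s')$ with $Y\le Y'$ coordinatewise.*

*Proof.* On each hyperplane the density is proportional to $e^{-\mathcal U}$, where
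$$\mathcal U(x)=\sum_iV(x_i)+\sum_{i<j}\psi(x_i-x_j).$$
Here $V=\infty$ off $\bar J$, while $\psi(u)=-\log\min(u,|J|)$ for $u>0$ and $\psi(u)=\infty$ otherwise. Both functions are convex and bounded below.

Replace them by mollified Moreau envelopes. These are smooth and convex with bounded second derivatives, and the envelopes of $V$ have a common quadratically growing lower bound. The corresponding laws converge by dominated convergence, and ordered couplings pass to weak limits. So it suffices to treat such smooth $V$ and $\psi$.

The Langevin diffusion on a hyperplane has drift
$$a_i(x)=-V'(x_i)+\frac1p\sum_jV'(x_j)-\sum_{j>i}\psi'(x_i-x_j)+\sum_{j<i}\psi'(x_j-x_i).$$
This is Lipschitz, and $a_i$ is nondecreasing in $x_j$ for $j\ne i$. Run two copies $Y,Y'$ with the same noise, starting from the constant vectors with sums $s$ and $s'$. Whenever $Y_i>Y_i'$,
$$\frac{d}{dt}(Y_i-Y_i')\le a_i(Y\vee Y')-a_i(Y')\le \operatorname{Lip}(a)\sum_j(Y_j-Y_j')_+ .$$
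Gronwall's lemma gives $Y\le Y'$ at all times. The two diffusions converge in law to their invariant distributions [21, Theorem 2.1], which proves the claim. ∎

**Lemma B.2.** *Under $\mathsf P_p(V,s)$, bounded Schur-convex functions have nonnegative covariance. The covariance is positive if both functions are strictly Schur-convex.*

*Proof.* For $p=2$ the order is total, and the claim is Chebyshev's association inequality. Let $p\ge3$. Given $x_1=u$, the remaining coordinates have law $\mathsf P_{p-1}(V_u,s-u)$, where $V_u(y)=V(y)-\log(u-y)$ on $J\cap(-\infty,u)$. By induction, the conditional covariance is nonnegative, and positive in the strict case. By the conditional covariance formula, it remains to show that $\mathbb E[\phi\mid x_1=u]$ is nondecreasing in $u$ for Schur-convex $\phi$.

Let $u<u'$, and take
$$Y\sim\mathsf P_{p-1}(V_u,s-u),\qquad Y'\sim\mathsf P_{p-1}(V_{u'},s-u),\qquad Y''\sim\mathsf P_{p-1}(V_{u'},s-u').$$
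The density of the law of $Y$ with respect to that of $Y'$ is proportional to $\prod_i(u-y_i)_+/(u'-y_i)$. This function is bounded, symmetric and log-concave, hence Schur-concave. By the induction hypothesis, $\mathbb E\chi(Y)\le\mathbb E\chi(Y')$ for all bounded Schur-convex $\chi$. Strassen's theorem [22] then gives a coupling with $Y\prec Y'$. By Lemma B.1 we may also arrange $Y''\le Y'$.

For every $j$, the sum of the $j$ smallest coordinates of $Y''$ is therefore at most that of $Y$. The vectors $(u,Y)$ and $(u',Y'')$ are decreasing and have equal sums, so $(u,Y)\prec(u',Y'')$. ∎

In the setting of Section 4, the likelihood ratio of $H+S_\tau$ with respect to $H$, averaged over $\theta$, is
$$L(\tau)=\int\exp\big(\tau\sqrt\gamma\,H_\ell(\theta)-\tau^2\gamma/2\big)\,\mu(d\theta).$$
Since the law of $M_m(H+S_\tau)$ does not depend on $\theta$, we may compute powers with $L(\tau)$. By (A2), $\gamma P_\ell(q)$ converges weakly to a variable $Y_\ell$, where $Y_1=N$ and $Y_2=(N^2-1)/2$. In both cases $\mathbb Ee^{xY_\ell}=e^{K(x)}$.

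Lognormal limits of such likelihood ratios are known [1, 13, 19]. We include a proof of the joint version that we need.

**Lemma B.3.** *For $\tau$ in the stated range, $\mathbb EL(\tau)^2\to e^{K(\tau^2)}$. The finite-dimensional distributions of $L$ converge to those of $\Lambda$, jointly with the Taylor coefficients at $0$.*

*Proof.* Let $\theta_1,\dots,\theta_p$ be independent uniform points. Then
$$\mathbb E\prod_{i\le p}L(\tau_i)=\mathbb E\exp\Big(\sum_{i<j}\tau_i\tau_j\,\gamma P_\ell(\theta_i^\top\theta_j)\Big)\to\exp\Big(\sum_{i<j}K(\tau_i\tau_j)\Big)=\mathbb E\prod_{i\le p}\Lambda(\tau_i).$$
By (A2), this holds on the whole range if $p=2$. By Hölder's inequality, it holds for each $p$ uniformly on a complex neighbourhood of $0$. Hence all mixed moments of the Taylor coefficients $L_j$ converge.

The coefficients of $\log L$ are polynomials in the $L_j$, and conversely. Those of $\log\Lambda$ are jointly normal. So the coefficients converge in law by the method of moments.

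Finally, the $L_j$ are orthogonal, because $\mathbb EL(\tau)L(\tau')$ depends only on $\tau\tau'$. The sum $\sum_jr^{2j}\mathbb EL_j^2=\mathbb EL(r)^2$ is bounded for some $r>|\tau|$. Thus the tails of the series for $L(\tau)$ are uniformly small in $L^2$. ∎

**Lemma B.4.** *Let $t\to\infty$ and $w_\ell t^2/\gamma\to a^2$, with $\limsup t^2/d<1/2$ if $\beta$ is even. Put $V_\pm=\mu(\pm H>t)$. Then $V_\pm/\bar\Phi(t)-L(\pm a)\to0$ in $L^2$.*

*Proof.* By symmetry it suffices to treat $V_+$. We have $\bar\Phi(t-x/t)/\bar\Phi(t)\to e^x$ locally uniformly. A change of measure and Fatou's lemma give
$$\liminf\frac{\mathbb EV_+L(a)}{\bar\Phi(t)}=\liminf\frac{\mathbb E\,\bar\Phi\big(t-a\sqrt{\gamma w_\ell}\,P_\ell(q)\big)}{\bar\Phi(t)}\ge\mathbb Ee^{a^2Y_\ell}=e^{K(a^2)}.$$

Next, $\mathbb EV_+^2/\bar\Phi(t)^2=\mathbb E\Psi_t(\xi(q))$. Here $\bar\Phi(t)^2\Psi_t(r)$ is the probability that two standard normals with correlation $r$ both exceed $t$. Its derivative in $r$ is their joint density at $(t,t)$, so
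$$\Psi_t(r)=1+\Big(\frac{\bar\Phi'(t)}{\bar\Phi(t)}\Big)^2\int_0^r\frac{e^{t^2u/(1+u)}}{\sqrt{1-u^2}}\,du .$$
The prefactor is asymptotic to $t^2$. Hence $\Psi_t(x/t^2)\to e^x$ locally uniformly. Treating $r\le1/2$ and $r>1/2$ separately also gives $\Psi_t(r)\le Ce^{t^2r_+}$. By (A2) and (A3), the variables $\Psi_t(\xi(q))$ are uniformly integrable.

By (A1), $t^2P_k(q)\to0$ in $L^2$ for $k>\ell$, so $t^2\xi(q)$ converges weakly to $a^2Y_\ell$. Therefore $\mathbb EV_+^2/\bar\Phi(t)^2\to e^{K(a^2)}$. Now expand the square and use Lemma B.3. ∎

The last lemma is of the kind used in [1] at low temperature.

**Lemma B.5.** *For the GOE, let $\Delta_i=\lambda_1-\lambda_i$ and $G=\prod_{i\ge2}\Delta_i^{1/(d-1)}$. Then*
$$\frac1d\sum_{i\ge2}\Delta_i^{-1}=1+o_{\mathbb P}(1),\qquad\log G=\frac12+(\lambda_1-2)+o_{\mathbb P}(d^{-2/3}).$$

*Proof.* Use (A6) with $\epsilon=1/20$. With probability tending to one, $\Delta_2\ge d^{-2/3-\epsilon}$. The indices $i\le d^{3\epsilon}$ then contribute $O(d^{2/3+4\epsilon})$ to $\sum\Delta_i^{-1}$ and $O(d^{3\epsilon}\log d)$ to $\sum\log\Delta_i$.

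For the other indices, write $\Delta_i=(2-x_i)(1+\eta_i)$. Since $2-x_i\asymp(i/d)^{2/3}$, we have $|\eta_i|\le Cd^\epsilon i^{-2/3}=o(1)$. Moreover,
$$\sum\eta_i^2+\sum\frac{|\lambda_i-x_i|}{2-x_i}=O(d^{2\epsilon}).$$
Summing over these indices,
$$\sum\log\Delta_i=\sum\log(2-x_i)+(\lambda_1-2)\sum(2-x_i)^{-1}+O(d^{2\epsilon}).$$
The semicircle integrals of $\log(2-x)$ and $(2-x)^{-1}$ are $1/2$ and $1$. By monotonicity, the two sums on the right equal $d/2+O(d^{3\epsilon}\log d)$ and $d+o(d)$. Both claims follow. ∎

## C Proofs of main results

**Proof of Proposition 2.1.** Let $\phi$ be the vector of a $\mu$-orthonormal basis of harmonics in $\mathcal E$. Then $\|\phi\|^2\equiv D$, and $Z_{n,\beta}$ is a linear image of $n^{-1/2}\sum_j\phi(U_j)$. Given the cover, the acceptance region is convex in this vector.

Put $\eta=\|h\|_\infty/\sqrt n$. We may assume $\eta\le1/4$. The covariance of $\phi(U)$ is then within $2\eta$ of the identity in operator norm. For standardized iid. vectors $X_j\in\mathbb R^D$, the error of the normal approximation on convex sets is at most $CD^{1/4}\mathbb E\|X_1\|^3/\sqrt n$ [5]. Here this is $O(D^{7/4}/\sqrt n)$. Replacing the covariance by the identity costs $O(\eta\sqrt D)$ in total variation. ∎

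**Proof of Theorem 3.1.** The norm $\|\cdot\|_\infty$ is differentiable almost everywhere on $\mathcal E$. At such a point $f$, all maximizers $b$ of $|f|$ give the same subgradient $\operatorname{sign}(f(b))\,\xi_b$. Since $|\xi|<1$ on $(-1,1)$, the maximizer is unique up to sign.

Write $f=r\omega$ with $\|\omega\|_\infty=1$. Lebesgue measure becomes $r^{D-1}dr\,\varrho(d\omega)$, where $\varrho$ is finite and has full support. The density of $H+S$ becomes
$$p_S(r,\omega)=(2\pi)^{-D/2}r^{D-1}\exp\big(-|r\omega-S|_{\mathcal E}^2/2\big).$$
Thus $p_S(t)=\int p_S(t,\omega)\,d\varrho$ and $p_S(t)\kappa_S(t)=\int\kappa(\omega)p_S(t,\omega)\,d\varrho$. By (A4), $\kappa\le\beta^2$.

Put $\varepsilon_m=1-M_m(\omega)$ and $v_\omega(x)=\mu(|\omega|\ge1-x)$. Then $\mathbb P(\varepsilon_m>x)=(1-v_\omega(x))^m$. Taylor expansion at the two maximizers gives
$$\lim_{x\to0}\frac{v_\omega(x)}{x^{(d-1)/2}}=\frac{2v_{d-1}}{d\,v_d}\Big(\frac2{\kappa(\omega)}\Big)^{(d-1)/2},$$
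where the limit is infinite if $\kappa(\omega)=0$. By (A4), the ratio on the left is bounded away from zero, uniformly in $\omega$ and $x\in(0,1]$. Dominated convergence now gives $\mathbb E\varepsilon_m/\delta_m\to\kappa(\omega)$. The same lower bound gives $\mathbb E\varepsilon_m^2=O(\delta_m^2)$ uniformly in $\omega$.

Uniformly in $\omega$, in $\varepsilon\in[0,1)$, and in $t$ in compact subsets of $(0,\infty)$,
$$\int_{t/(1-\varepsilon)}^\infty p_S(r,\omega)\,dr=\int_t^\infty p_S(r,\omega)\,dr-\varepsilon\,t\,p_S(t,\omega)+O(\varepsilon^2).$$
Insert $\varepsilon=\varepsilon_m$ and integrate. Locally uniformly in $t$, we obtain
$$\mathbb P(M_m(H+S)>t)=\mathbb P(\|H+S\|_\infty>t)-t\,p_S(t)\kappa_S(t)\,\delta_m+o(\delta_m).$$
For $S=0$, this yields the expansion of $t_m$, since $p_0$ is continuous and positive. Evaluating at $t_m$ for general $S$ yields the expansion of the power. ∎

**Proof of Theorem 3.2.** Identify $\mathcal E$ with the traceless symmetric matrices through $f(b)=b^\top Wb$. The scalar product is a multiple of the Frobenius product. Both $\kappa$ and $\|\cdot\|_\infty$ are invariant under rotations and under $W\mapsto-W$. Averaging the likelihood ratio over these symmetries gives
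$$\kappa_S(t)=\frac{\mathbb E[\kappa(H)\mathcal L(H)\mid\|H\|_\infty=t]}{\mathbb E[\mathcal L(H)\mid\|H\|_\infty=t]},\qquad\mathcal L(W)=\int_{O(d)}\cosh\langle W,OSO^\top\rangle\,dO .$$
So we must show that $\kappa$ and $\mathcal L$ have negative conditional covariance.

By sign symmetry we may assume that the largest eigenvalue equals $t$. By Weyl's integration formula, the other eigenvalues $x_1>\dots>x_{d-1}$ then have law $\mathsf P_{d-1}(V,-t)$, where
$$J=(-t,t),\qquad V(x)=cx^2-\log(t-x),$$
and $c>0$ depends only on $d$. In these coordinates,
$$\kappa=\frac2t\prod_{i=1}^{d-1}(t-x_i)^{1/(d-1)},$$
which is strictly Schur-concave.

Since $\mathcal H_2$ is irreducible and $S\ne0$, the orbit of $S$ spans $\mathcal E$. Hence $\mathcal L$ is strictly convex. As a function of $x$ it is symmetric and strictly convex, and therefore strictly Schur-convex. Lemma B.2, applied to $-\kappa$ and $\mathcal L$, gives $\kappa_S(t)<\kappa_0(t)$. Theorem 3.1 completes the proof. ∎

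**Proof of Theorem 3.3.** As $\alpha\to0$, $t=t_\infty$ tends to infinity. Since $\big|\|H+S\|_\infty-s_\alpha\big|\le\|H\|_\infty$ and $\pi_0$ is fixed, we have $s_\alpha=t+O(1)$.

Given $r=t$, the law of $\omega$ is proportional to $\exp(-t^2|\omega-S/t|_{\mathcal E}^2/2)\,\varrho(d\omega)$. Because $\varrho$ has full support, this law concentrates at $P_k(\theta^\top\cdot)$. For $S=0$ it concentrates on the minimizers of $|\omega|_{\mathcal E}$ subject to $\|\omega\|_\infty=1$. By the Cauchy–Schwarz inequality, these are the functions $\pm\xi_b$.

Each of these limit functions has a unique pair of maximizers of its absolute value, so $\kappa$ is continuous there. Hence $\kappa_S(t)\to P_k'(1)$ and $\kappa_0(t)\to\xi'(1)$, and (A1) gives the formula. The signs follow because $I$ has at least two elements and all $w_j$ are positive. ∎

**Proof of Theorem 4.1.** Fix $y>0$ and define $t$ by $m\bar\Phi(t)=y$. Then $t^2\sim2\log m$, so Lemma B.4 applies. Together with Lemma B.3, it gives
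$$\mathbb P(M_m(H+S_\tau)\le t)=\mathbb E\big[L(\tau)(1-V_+-V_-)^m\big]\to\mathbb E\big[\Lambda(\tau)e^{-y(\Lambda(a)+\Lambda(-a))}\big].$$
Tilting by $\Lambda(\tau)$ shifts $X(\pm a)$ by $K(\pm a\tau)$, so the limit is $1-F_{a,\tau}(y)$.

Each $F_{a,\tau}$ is continuous and strictly increasing from $0$ to $1$. Hence $m\bar\Phi(t_m)\to y_\alpha$, and the power converges as stated. The comparison with $\alpha$ holds because $K(0)=0$ and $K(x)>0$ for $x\ne0$.

For fixed $m$, the $H(B_i)$ converge to independent standard normals, and $S_\tau(B_i)\to0$ in probability. So the power tends to $\alpha$. ∎

**Proof of Theorem 4.2.** Write $H(b)=\sqrt{w_1}\,g^\top b+\tilde H(b)$, where $g$ is standard normal in $\mathbb R^d$. The process $\tilde H$ is independent of $g$ and has kernel $\zeta=\sum_{k\ge3}w_kP_k$. Put
$$e=g/\|g\|,\qquad w=\lim w_1,\qquad R=(\|g\|^2-d)/\sqrt{2d}.$$
The ratio $L(\tau)$ is increasing in $R$, and its second Taylor coefficient is $R/\sqrt2$. By Lemma B.3, $(R,L(\tau))$ converges weakly to $(N_2,\Lambda(\tau))$.

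Let $A=\{M_m(H)>t_m\}\,\triangle\,\{R>z_\alpha\}$, and let $l_d$ be the value of $L(\tau)$ at $R=z_\alpha$. The Neyman–Pearson argument gives
$$\Pi^*(\tau)-\Pi_m(S_\tau)=\mathbb E\big[|L(\tau)-l_d|\mathbf 1_A\big]+o(1).$$
So $\limsup\Pi_m\le\Pi^*$. Along any subsequence, $\Pi_m\to\Pi^*$ if and only if $\mathbb P(A)\to0$.

*Case 1: $\sqrt d\ll\log m\ll d$.* Let $\bar M(f)$ be the expectation of $M_m(f)$ over the cover. By (A.1),
$$\mathbb E\big(M_m(H)-\bar M(H)\big)^2\le C/\log m=o(\log m/d).$$

As a function of $\tilde H$, $\bar M$ is convex. A subgradient is the average over the cover of $\pm\zeta(B^{*\top}\cdot)$, where $B^*$ is the maximizing point. Let $(B_j')$ be an independent cover. By (A1) and (A2), the squared norm of this subgradient is at most
$$\mathbb E\max_{i,j\le m}|\zeta(B_i^\top B_j')|\le C(\log m/d)^{3/2}.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}(\bar M(H)\mid g)=o(\log m/d)$, uniformly in $g$.

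By isotropy, $\mathbb E[\bar M(H)\mid g]=u_d\big(\|g\|\sqrt{w_1/d}\big)$, where
$$u_d(r)=\mathbb EM_m\big(r\sqrt d\,e^\top\cdot+\tilde H\big).$$
Replacing $\sqrt d\,e$ by $g$ changes $u_d(r)$ by $O(1)$. Given the cover, we then have $m$ Gaussian variables with variance $r^2+1-w_1$. Their mutual covariances are uniformly $o_{\mathbb P}(1)$, because $\log m=o(d)$. The union bound and the Sudakov–Fernique inequality give
$$u_d(r)/\sqrt{2\log m}\to\sqrt{r^2+1-w}.$$
The functions $u_d$ are convex. So the difference quotients of the left side between points tending to $\sqrt w$ converge to the derivative of the limit, which is $\sqrt w$.

Since $\|g\|-\sqrt d=R/\sqrt2+o_{\mathbb P}(1)$, the three estimates combine to
$$M_m(H)=u_d(\sqrt{w_1})+w\sqrt{\frac{\log m}d}\,\big(R+o_{\mathbb P}(1)\big).$$
Hence $\mathbb P(A)\to0$.

If the condition of the theorem fails, a subsequence falls into one of the following two cases.

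*Case 2: $\log m=O(\sqrt d)$.* Along a further subsequence, Theorem 4.1 applies. The limiting power is $\mathbb E\Lambda(\tau)\phi(N_2)$ for a test $\phi$ of size $\alpha$ with $0<\phi<1$. By the Neyman–Pearson lemma, it is smaller than $\Pi^*(\tau)$.

*Case 3: $\log m\ge cd$ with $c>0$.* By Theorem 3.1, we may replace $m=\infty$ by a finite $m\ge e^{cd}$ whose power differs by less than $1/d$. We first claim that, for some $\eta>0$,
$$\mathbb P\big(M_m(H)\ge M_m(\tilde H)+\eta\sqrt d\big)\to1.\tag{C.1}$$
Fix a small $\epsilon>0$. In the proof of the claim, all events hold with probability tending to one, and $C$ may depend on $c$ but not on $\epsilon$.

By (A4), the first two derivatives of $\tilde H$ are bounded by $C\sqrt d$. So its quantile transform $Q$ from (A5) is $C$-Lipschitz. Define $y_1<y_2$ by
$$m\bar\Phi(y_1)=\exp(2\epsilon^2d),\qquad m\bar\Phi(y_2)=\exp(-\epsilon^2d).$$
We have $y_1\ge\sqrt{cd}/2$ and $(-\log\bar\Phi)'(y)\ge y$, so $y_2-y_1\le C\epsilon^2\sqrt d$. Since $\tilde H$ is odd, a union bound gives
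$$M_m(\tilde H)\le Q(y_2)\le Q(y_1)+C\epsilon^2\sqrt d .$$

The set $\{\tilde H\ge Q(y_1)\}$ has measure at least $\exp(2\epsilon^2d)/m$. Let $\Omega$ be the set of its points $b$ with
$$|e^\top b|\le\epsilon^2\qquad\text{and}\qquad|e^\top\nabla\tilde H(b)|\le\epsilon\sqrt d .$$
The vector $e$ is uniform and independent of $\tilde H$, so each point violates these conditions with conditional probability $O(1/d)$. By Markov's inequality, $\Omega$ has at least half the measure of the set.

The map $\chi(b)=(b+\epsilon e)/\|b+\epsilon e\|$ is a diffeomorphism of the sphere. Its Jacobian is $(1+\epsilon e^\top b)\|b+\epsilon e\|^{-d}$, which is at least $\frac12\exp(-\epsilon^2d)$ on $\Omega$. Thus $m\mu(\chi(\Omega))\to\infty$, and the cover contains a point $\chi(b)$ with $b\in\Omega$. At this point,
$$e^\top\chi(b)\ge\epsilon/2,\qquad\tilde H(\chi(b))\ge Q(y_1)-C\epsilon^2\sqrt d,$$
where the second bound is Taylor's formula. Therefore
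$$M_m(H)\ge M_m(\tilde H)+\big(\epsilon\sqrt w/4-C\epsilon^2\big)\sqrt d,$$
and a small $\epsilon$ gives (C.1).

Choose $b^*\in\{\pm B_i\}$ with $H(b^*)=M_m(H)$. By (C.1), $e^\top b^*\ge\eta/2$ with probability tending to one. For $x>0$, put $H^x=H+x\sqrt{w_3}\,P_3(e^\top\cdot)$. Since $P_3(u)\to u^3$ uniformly, there is $\eta'>0$, independent of $x$, such that
$$\mathbb P\big(M_m(H^x)\ge M_m(H)+\eta'x\big)\to1 .$$

By (A.1) and the Poincaré inequality, $M_m(H)$ has bounded variance. So $M_m(H)-t_m$ is tight, and we can fix $x$ so large that
$$\mathbb P\big(M_m(H^x)>t_m,\ R\le z_\alpha\big)\ge(1-\alpha)/2-o(1).$$
Given $g$, the law of $H^x$ has density $\exp(xH_3(e)-x^2/2)$ with respect to that of $H$. By the Cauchy–Schwarz inequality, the left side is at most $\exp(x^2/2)\,\mathbb P(A)^{1/2}$. Hence $\liminf\mathbb P(A)>0$, and $\limsup\Pi_m(S_\tau)<\Pi^*(\tau)$. ∎

**Proof of Theorem 4.3.** By Theorem 4.1, only the case $\liminf\log m/d>1/4$ remains. With $W$ as in (A6), we may write
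$$H(b)=\frac d{\sqrt{2(d-1)}}\Big(b^\top Wb-\frac{\operatorname{tr}W}d\Big).$$
The alternative replaces $W$ by $W'=W+\tau_d\theta\theta^\top$, where $\tau_d=\tau\sqrt{d/(d-1)}$. We take $\theta$ uniform. The test rejects for large values of $\hat M(W)=\max_i|B_i^\top WB_i-\operatorname{tr}W/d|$.

Put $r_m=\exp(1/2)\,m^{-2/(d-1)}$, and fix $r^*$ with $\limsup r_m<r^*<1$. We claim that
$$\hat M(W)=2-r_m+(1-r_m)\big(\|W\|_{\rm op}-2\big)+o_{\mathbb P}(d^{-2/3}).\tag{C.2}$$
Since $\operatorname{tr}W/d=O_{\mathbb P}(1/d)$, this is clear for $m=\infty$.

For finite $m$, let $v(r)=\mu(\lambda_1-b^\top Wb<r)$. In the eigenbasis, this is the measure of the set of $b$ for which $(b_2,\dots,b_d)$ lies in the ellipsoid
$$E_r=\Big\{\sum_{i\ge2}\Delta_ib_i^2<r\Big\},\qquad|E_r|=v_{d-1}(r/G)^{(d-1)/2}.$$
The cone joining this set to the origin lies in $[-1,1]\times E_r$, so $v(r)\le2|E_r|/v_d$. By projection, $v(r)$ is at least the volume of the part of $E_r$ in the unit ball, divided by $d\,v_d$.

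A uniform point of $E_r$ has mean squared norm $r\sum\Delta_i^{-1}/(d+1)$. By Lemma B.5 and Markov's inequality, a fixed positive fraction of $E_r$ lies in the unit ball for all $r\le r^*$. Since $v_{d-1}/v_d\asymp\sqrt d$, with probability tending to one,
$$d^{-1}\le v(r)\,(G/r)^{(d-1)/2}\le d\qquad\text{for all }0<r\le r^*.$$

Given $W$, the variable $v(\lambda_1-\max_iB_i^\top WB_i)$ is the minimum of $m$ independent uniform variables. With Lemma B.5, it follows that
$$\lambda_1-\max_iB_i^\top WB_i=Gm^{-2/(d-1)}\Big(1+O_{\mathbb P}\Big(\frac{\log d}d\Big)\Big)=r_m+r_m(\lambda_1-2)+o_{\mathbb P}(d^{-2/3}).$$
The same holds for $-W$, which proves (C.2).

The likelihood ratio of $W'$ with respect to $W$ has second moment $\mathbb E\exp(\tau_d^2dq^2/2)$, which is bounded by (A2). So (C.2) also holds for $W'$.

It remains to compare the two norms. This is the sticking phenomenon of [17], and we give the short argument. In the eigenbasis of $W$, the largest eigenvalue $\lambda'$ of $W'$ satisfies
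$$\frac1{\tau_d}=\sum_i\frac{\theta_i^2}{\lambda'-\lambda_i}\le\frac{\theta_1^2}{\lambda'-\lambda_1}+\sum_{i\ge2}\frac{\theta_i^2}{\Delta_i}.$$
Given $W$, the last sum has mean $1+o_{\mathbb P}(1)$ and variance $O_{\mathbb P}(1/(d\Delta_2))=o_{\mathbb P}(1)$. As $\tau<1$, we get $\lambda'-\lambda_1=O_{\mathbb P}(1/d)$. The smallest eigenvalue increases by at most $\tau_d\theta_d^2=O_{\mathbb P}(1/d)$.

Thus, under both hypotheses,
$$d^{2/3}\,\frac{\hat M-2+r_m}{1-r_m}=d^{2/3}\big(\|W\|_{\rm op}-2\big)+o_{\mathbb P}(1).$$
By (A6), applied to $W$ and $-W$, the right side is tight and its weak limit points have no atoms. Hence the power tends to $\alpha$. ∎
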